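# Binary Search over Warm-Starts: The Optimal Price of Many Predictions for L-/L♮-Convex Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver given $k$ predictions can compete with the best one by running $k$ warm-started copies in parallel. This factor of $k$ is unavoidable if the solver is a black box. We show that for L-/L♮-convex function minimization, which covers bipartite matching, matroid intersection and discrete energy minimization, the right factor is $\log k$. Each of our predictions is a guess of the *set* of optimal solutions. If the best guess has Hausdorff error $r$, our deterministic algorithm takes $O((1+r)\log k)$ steepest descent iterations, in any dimension and without knowing $r$. We prove a matching $\Omega(r\log k)$ lower bound, which holds even for randomized algorithms and unique minimizers. Against $k$ moving predictions, we obtain the optimal competitive ratio $\Theta(\log k)$, whereas the previous bound is $O(k^2)$. Finally, predicting the set matters: if we only know that one of $k$ points is optimal, deterministic algorithms can need $k-1$ iterations.

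## 1 Introduction

Learned predictions can shorten the running time of discrete optimization algorithms. Dinitz et al. (2021) showed this for weighted perfect bipartite matching by predicting a solution to the dual problem

$$\text{minimize}\quad \sum_{i\in L}s_i-\sum_{j\in R}t_j\qquad\text{subject to}\quad s_i-t_j\ge w_{ij}\quad(ij\in E).$$

This is an instance of L-convex minimization. Sakaue and Oki (2022, 2023) proved that on every L-/L♮-convex problem, steepest descent turns a prediction with $\ell_\infty$-error $r$ into an optimal solution in $O(1+r)$ iterations.

One prediction is of little use when instances fall into several clusters. Dinitz et al. (2022) therefore proposed *portfolios* of $k$ predictions. The goal is to match the best member on each instance, with an overhead that grows as slowly as possible in $k$. Interleaving $k$ runs takes $O(k(1+r))$ iterations. Srinivas and Blum (2024) observed that the factor $k$ is necessary without further structure, and they avoided it only through side information that selects a prediction in advance.

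This leaves open whether the factor $k$ is inherent for the standard warm-start problems, or is an artifact of treating the solver as a black box. We settle this question for L-/L♮-convex minimization. An unfinished run of steepest descent contains enough information to discard a constant fraction of the portfolio.

**Table 1.** Bounds on the number of local optimizations for $k\ge2$. The first lower bound is for $r\ge12$.

| Setting | Previous | This paper |
|---|---|---|
| Best of $k$ predictions has error $r$ | $O(k(1+r))$ | $\Theta((1+r)\log k)$ |
| Competitive ratio against $k$ moving predictions | $O(k^2)$ | $\Theta(\log k)$ |
| One of $k$ points lies in the optimal set | at most $k$ | at least $k-1$ (deterministic) |

### 1.1 Our Contribution

Like Sakaue and Oki (2023), we measure a point by its distance to the set of all optimal solutions. This distance is convex, is computable by shortest paths, and counts the remaining steepest descent steps exactly. They minimize a sum of such distances to learn one prediction from past instances. We perform a similar minimization repeatedly *inside the solver*, over the predictions that have not yet been refuted.

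Section 3 gives the algorithm. It runs steepest descent briefly from a median of the predicted sets. The run must approach every accurate prediction, but it cannot approach most predictions, since it starts from their median. Section 4 learns the portfolio online. Section 5 computes medians in polynomial time.

Section 6 gives two lower bounds, whose proofs are the more technical part of the paper. One might hope for $O(r+\log k)$ iterations, by first identifying the best prediction and then correcting it. We show that this is impossible: each bit of its index can cost $\Omega(r)$ iterations. The second bound shows that our error measure cannot be weakened to the distance from a point to the optimal set.

**Remarks and Limitations.** We count local optimizations, each of which is a submodular function minimization in general. Medians take additional polynomial time but no evaluations of the objective. Our lower bounds concern local access to general L-/L♮-convex functions. They do not apply to scaling methods or to specialized algorithms for explicitly given problems, which can be faster. Our results are theoretical, and we report no experiments.

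### 1.2 Related Work

For matching on $n$ vertices and $m$ edges, Dinitz et al. (2022) select a prediction by its dual objective value. This takes $O(k(n+m))$ time, after which the number of iterations is bounded by the best $\ell_1$-error. That error can be of order $n$ times the $\ell_\infty$-error. Dinitz et al. (2024) obtain a logarithmic overhead for portfolios of distributions in one-dimensional search.

Srinivas and Blum (2024) introduced the benchmark of $k$ moving predictions. In arbitrary metric spaces, they obtain a ratio of $O(k^2)$ in solver steps, and $O(k^4\log^2k)$ in total time without knowing $k$. Our bound is restricted to L-/L♮-convex problems, where it goes below the black-box barrier of $\Omega(k)$.

The median argument is due to Emamjomeh-Zadeh et al. (2016), who find a vertex of a graph from queries that reveal an edge on a shortest path to it. Deligkas et al. (2017) show that approximate answers or multiple targets can force linearly many queries on general graphs. Our target is a set and need not equal any candidate. Our first lower bound uses the classical device of hiding coordinates inside a maximum (Nemirovski and Yudin, 1983).

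## 2 Preliminaries

Let $V$ be a ground set of size $n$. We write $x^+=\max\{x,0\}$, and $\delta_D$ for the function that is $0$ on $D$ and $+\infty$ elsewhere. Let $V_0=V\cup\{0\}$, and extend each $p\in\mathbb R^V$ by $p_0=0$. We use the $\ell_\infty^\pm$-norm

$$\|p\|=\max_{a\in V_0}p_a-\min_{a\in V_0}p_a,$$

which lies between $\|p\|_\infty$ and $2\|p\|_\infty$. For non-empty polyhedra $S,S'$, define

$$d(p,S)=\min_{p'\in S}\|p-p'\|,\qquad \Delta(S,S')=\sup_{p\in\mathbb R^V}|d(p,S)-d(p,S')|.$$

The quantity $\Delta$ is the Hausdorff distance. For singletons it is the distance between the two points.

### 2.1 L-/L♮-Convex Functions and Sets

A function $g:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ with non-empty domain $\operatorname{dom}g=\{p:g(p)<+\infty\}$ is *L♮-convex* if

$$g(p)+g(q)\ge g(\lceil (p+q)/2\rceil)+g(\lfloor (p+q)/2\rfloor)\qquad(p,q\in\mathbb Z^V).$$

L-convex functions form a subclass, so it suffices to treat the L♮-convex case. We assume that $g$ has a minimizer and write $S(g)=\operatorname{conv}(\operatorname{argmin}g)$.

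A *difference system* is a collection of inequalities $p_b-p_a\le\gamma_{ab}$ with $a,b\in V_0$.

**Proposition 1** (Murota, 2003, Chapters 5 and 7).

1. If $g$ is L♮-convex, then $\operatorname{dom}g$ and $\operatorname{argmin}g$ are the integer solution sets of difference systems with integer bounds. The same systems describe their convex hulls.
2. Linear functions, convex functions of $p_b-p_a$, and indicator functions of such sets are L♮-convex.
3. Non-negative combinations and minimization over a subset of the variables preserve L♮-convexity, provided the result has a non-empty domain and never equals $-\infty$.

We assume that a difference system for $\operatorname{dom}g$ is known. A *prediction* is a non-empty polyhedron $\hat S$ given by a rational difference system. Examples are a point and the optimal set of a past instance.

### 2.2 Steepest Descent

A *local optimization* at $p\in\operatorname{dom}g$ minimizes $g(p+z)$ over $z\in\{0,1\}^V\cup\{0,-1\}^V$. If the minimum equals $g(p)$, it certifies that $p$ is optimal. Otherwise, steepest descent moves to $p+z$, and this move has norm one. Ties are broken arbitrarily.

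**Proposition 2** (Murota and Shioura, 2014, Theorem 1.2; Sakaue and Oki, 2023, Lemma 1). Started at $p\in\operatorname{dom}g$, steepest descent stops after exactly $d(p,S(g))+1$ local optimizations. In particular, each move decreases $d(\cdot,S(g))$ by exactly one.

## 3 Iteration Complexity Bound

**Theorem 1.** Let $g$ be L-/L♮-convex, let $\hat S_1,\dots,\hat S_k$ be predictions, and let $r=\min_i\Delta(\hat S_i,S(g))$. A deterministic algorithm that does not know $r$ minimizes $g$ with at most

$$16\max\{1,r\}\,(1+\log_{4/3}k)$$

local optimizations. It spends polynomial time between consecutive local optimizations.

Call $q\in\operatorname{dom}g$ a *median* of a non-empty index set $I$ if

$$\sum_{i\in I}d(q,\hat S_i)\le\sum_{i\in I}d(p,\hat S_i)+|I|\qquad\text{for all }p\in\operatorname{dom}g.\tag{1}$$

The slack $|I|$ allows for rounding. The algorithm runs the following phase for $R=8,16,32,\dots$ until it succeeds.

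**Algorithm 1.** A phase with parameter $R$.

1. Set $I\leftarrow\{1,\dots,k\}$.
2. While $I\ne\emptyset$:
   - Compute a median $q$ of $I$.
   - Run $R$ iterations of steepest descent from $q$. If a minimizer is certified, return it. Otherwise let $q'$ be the point reached.
   - Set $I\leftarrow\{i\in I: d(q',\hat S_i)\le d(q,\hat S_i)-R/2\}$.
3. Report failure.

**Lemma 1.** For $R\ge8$, a phase uses at most $R(1+\log_{4/3}k)$ local optimizations. It succeeds if $\Delta(\hat S_i,S(g))\le R/4$ for some $i$.

*Proof.* Suppose that a fraction $f$ of $I$ survives a pass through the loop. Since $\|q'-q\|\le R$, the distance to each discarded set increases by at most $R$. Applying (1) with $p=q'$ gives

$$-1\le\frac1{|I|}\sum_{i\in I}\bigl(d(q',\hat S_i)-d(q,\hat S_i)\bigr)\le-\frac{fR}2+(1-f)R.$$

Hence $f\le\frac23(1+1/R)\le\frac34$, and there are at most $1+\log_{4/3}k$ passes.

Now let $\Delta(\hat S_i,S(g))\le R/4$. In a pass that does not return, Proposition 2 gives $d(q',S(g))=d(q,S(g))-R$. Therefore

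$$d(q',\hat S_i)\le d(q,\hat S_i)-R+2\cdot R/4.$$

So $i$ is never discarded, and the loop can end only by returning a minimizer. ∎

*Proof of Theorem 1.* By Lemma 1, the last phase has $R\le8\max\{1,r\}$. The values of $R$ sum to less than twice this. Section 5.2 computes medians and distances in polynomial time. ∎

**Remark 1.** If the minimizer $p^*$ is unique, the predictions can be points $\hat p_i$, and $r=\min_i\|\hat p_i-p^*\|$. If $\operatorname{dom}g$ is bounded, points can also be used to predict the least minimizer. Indeed, it is the unique minimizer of $g(p)+\varepsilon\sum_ap_a$ for small $\varepsilon>0$, and this perturbation only fixes how local optimization breaks ties.

## 4 Learning Predictions

We now let L-/L♮-convex functions $g_1,\dots,g_T$ arrive adversarially, and write $S_t=S(g_t)$. We assume that a difference system for $S_t$ becomes available once $g_t$ has been minimized. This is immediate for unique minimizers. Sakaue and Oki (2023, Section 5) give methods for other cases; for matching, the cost is linear in the number of edges.

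We use the benchmark of Srinivas and Blum (2024), extended to sets. It consists of $k$ trajectories of predictions $Z^i_0,\dots,Z^i_T$, all starting at a given prediction $S_0$. Their cost is

$$\sum_{t=1}^T\Bigl(1+\min_i\Delta(Z^i_t,S_t)+\sum_{i=1}^k\Delta(Z^i_{t-1},Z^i_t)\Bigr),$$

where the term $1$ pays for verifying a solution. Let $\mathrm{OPT}_k$ be the infimum of this cost.

**Theorem 2.** Given $k\ge2$, a deterministic online algorithm minimizes $g_1,\dots,g_T$ with at most $128(1+\log_{4/3}2k)\,\mathrm{OPT}_k$ local optimizations.

Like Srinivas and Blum, we use recent solutions and skip redundant ones. The charging argument resembles the analysis of paging with a larger cache (Sleator and Tarjan, 1985).

*Proof.* In round $t$, run phases with $R=8,16,\dots$, building a new portfolio for each. Scan $S_{t-1},S_{t-2},\dots,S_0$. Keep a set if its $\Delta$-distance to every set already kept exceeds $R/8$, and stop once $2k$ sets are kept. Let $R_t$ be the parameter of the successful phase. By Lemma 1, the round uses at most $2R_t(1+\log_{4/3}2k)$ local optimizations.

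Fix trajectories of finite cost $C$, and assign each round to a nearest trajectory. Let $\pi(t)$ be the last earlier round assigned to the same trajectory, or $0$ if there is none. Put

$$\lambda_t=\Delta(S_t,S_{\pi(t)}),\qquad \Lambda_t=\sum_{\pi(t)<s<t}\lambda_s.$$

The triangle inequality gives $\sum_t\lambda_t\le2(C-T)$. Each $s$ lies in at most one interval $(\pi(t),t)$ per trajectory, so $\sum_t\Lambda_t\le k\sum_t\lambda_t$.

Suppose that a phase with $R\ge8\lambda_t$ fails in round $t$. Then the scan did not reach $S_{\pi(t)}$, since otherwise a kept set would be within $R/8+\lambda_t\le R/4$ of $S_t$. So the scan kept $2k$ rounds from $(\pi(t),t)$.

At least $k$ of these rounds $s$ have an earlier kept round on the same trajectory. For each such $s$, let $s'$ be the latest one. The values $\lambda_\sigma$ over the rounds $\sigma\in(s',s]$ of that trajectory sum to at least $\Delta(S_{s'},S_s)>R/8$. These sets of rounds are disjoint, so $\Lambda_t>kR/8$.

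Thus every failed phase has $R<8\max\{\lambda_t,\Lambda_t/k\}$. It follows that $R_t\le8+16\lambda_t+16\Lambda_t/k$, and

$$\sum_tR_t\le8T+32\sum_t\lambda_t\le64C.\qquad∎$$

**Remark 2.** The portfolios depend only on the past sets. If $k$ is unknown, we can therefore interleave, in each round, copies with parameters $2^{2^a}$ for $a\ge1$, giving copy $a$ a share $1/(a(a+1))$ of the iterations. The ratio is then $O(\log k\,(\log\log k)^2)$ for all $k\ge4$ simultaneously.

## 5 Computing Medians

### 5.1 Efficient Method for Point Predictions

For points, a minimizer of the sum of distances is a tropical Fermat–Weber point (Lin and Yoshida, 2016), which can be found by minimum-cost flow (Sabol et al., 2024). We use an assignment form of this reduction that also ensures feasibility.

Let $T_{\rm loc}\ge n$ be the time for one local optimization. Let $T_{\rm prj}$ be the time for an $\ell^\pm_\infty$-projection onto $\operatorname{conv}(\operatorname{dom}g)$.

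**Theorem 3.** If the $k\ge2$ predictions are points, then $g$ can be minimized in time

$$O\bigl((1+r)T_{\rm loc}\log k+kT_{\rm prj}+k^2n+(k^3+kn)\log(2+r)\bigr).$$

*Proof.* Project and round the predictions to obtain $p^1,\dots,p^k$. Rounding is monotone and commutes with integer shifts, so it preserves difference inequalities with integer bounds. Hence $p^i\in\operatorname{dom}g$. The best prediction moves by at most $r+1$, so its new error is at most $2r+1$. Compute all values $c_{ij}=\max_{a\in V_0}(p^i_a-p^j_a)$.

Given $I$, use the Hungarian method to find integers $\alpha_i,\beta_i$ that minimize $\sum_{i\in I}(\alpha_i+\beta_i)$ subject to $\alpha_i+\beta_j\ge c_{ij}$. Any point $p$ gives a feasible solution $\alpha_i=\max_a(p^i_a-p_a)$, $\beta_i=\max_a(p_a-p^i_a)$, of value $\sum_{i\in I}\|p^i-p\|$.

From the optimal solution, define $y_a=\max_{i\in I}(p^i_a-\alpha_i)$ and $q_a=y_a-y_0$ for $a\in V_0$. Difference inequalities are preserved by common shifts and coordinatewise maxima, so $q\in\operatorname{dom}g$. Moreover, $p^i_a-y_a\le\alpha_i$ and $y_a-p^i_a\le\beta_i$, so $\|p^i-q\|\le\alpha_i+\beta_i$. Thus $q$ is a median.

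Apart from the descent, a pass takes $O(|I|^3+|I|n)$ time. Since $|I|$ decreases geometrically in each of the $O(\log(2+r))$ phases, the bound follows. ∎

### 5.2 General Polynomial-Time Method

For each prediction, compute $\gamma^i_{ab}=\sup\{p_b-p_a:p\in\hat S_i\}$ by all-pairs shortest paths. The shortest-path formula of Sakaue and Oki (2023, Section 4.2), which extends to rational bounds by scaling, reads

$$d(q,\hat S_i)=\max_{a,b\in V_0}(q_b-q_a-\gamma^i_{ab}).$$

Hence we can minimize the sum of distances by the linear program

$$\text{minimize }\sum_{i\in I}z_i\quad\text{subject to}\quad z_i\ge q_b-q_a-\gamma^i_{ab}\ \ (i\in I,\ a,b\in V_0),\quad q\in\operatorname{conv}(\operatorname{dom}g).$$

Rounding an optimal $q$ gives a point of $\operatorname{dom}g$ and changes each distance by at most one. The rounded point therefore satisfies (1).

## 6 Lower Bounds

We allow an oracle stronger than local optimization. The algorithm knows $D=\operatorname{dom}g$. A *query* at $q\in D$ reveals all values of $g$ on

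$$B(q)=\{p\in D:\|p-q\|_\infty\le2\}.$$

One query can simulate a function evaluation or a local optimization at any integer point, feasible or not.

**Theorem 4.** Let $k\ge2$ and $r\ge12$. For some $n=\operatorname{poly}(k,r)$, there are $k$ points and a distribution over L♮-convex functions with a common domain such that:

1. each function has a unique minimizer, within distance $r$ of one of the points;
2. any randomized algorithm making at most $\lfloor r/12\rfloor\lfloor\log_2k\rfloor/20$ queries outputs the minimizer with probability less than $2/3$.

*Proof sketch.* The predictions correspond to the leaves of a binary tree. Each internal node hides which child is correct behind a maximum that takes $\Omega(r)$ queries to uncover. The domain ensures that a query can work only on the nodes of one path from the root, so working ahead requires guessing that path. Appendix A gives the full proof.

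**Corollary 1.** Every online algorithm in the setting of Section 4, even a randomized one, has competitive ratio $\Omega(\log k)$.

*Proof.* Draw the $g_t$ independently from the distribution of Theorem 4 with $r=12$. Each round takes $\Omega(\log k)$ queries in expectation. Trajectories that move from a fixed point to the $k$ points and stay there cost at most $13T$ plus a term independent of $T$. ∎

For a single predicted point, only its distance to the optimal set matters. One might expect Theorem 1 to hold with this smaller error. It does not, even when that error is zero.

**Theorem 5.** For every $k\ge2$, there are a domain $D$ of dimension $k^{k-1}$ and $k$ points in $D$ with the following property. Every deterministic algorithm making at most $k-2$ queries fails to minimize some L-convex function $g$ with domain $D$, although one of the $k$ points minimizes $g$.

Appendix B gives the proof.

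## 7 Conclusion

For L-/L♮-convex minimization by local optimization, a portfolio of $k$ predictions costs a factor of $\Theta(\log k)$. This holds both for one instance and against moving predictions. The distance to a set of optimal solutions, introduced as a loss for learning, also lets a solver refute many predictions at once. It remains open whether Theorem 5 extends to randomized algorithms or to polynomial dimension.

# Appendix

## A Proof of Theorem 4

### A.1 Construction

Set

$$m=\lfloor\log_2k\rfloor,\quad \tau=\lfloor r/12\rfloor,\quad E=6\tau,\quad \theta_\ell=16^{m-\ell}E,\quad \eta=\frac1{40k\tau^2\theta_0},\quad N=\Bigl\lceil\frac{\ln(20k)}{\eta}\Bigr\rceil.$$

Take a complete binary tree of depth $m$. When discussing an internal node of depth $\ell$, we write $\theta=\theta_\ell$, $\theta'=\theta_{\ell+1}$ and $H=4\theta'$. Note that $\theta=16\theta'$ and $\theta'\ge E\ge6$.

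**Domain.** Every node $\nu$ has coordinates $a_\nu,b_\nu$. Each internal node also has its own coordinates $u_{hj},v_{hj}$ for $0\le h\le H$ and $0\le j\le N$. Since $\theta_0\le k^4r$, the dimension is polynomial in $k$ and $r$.

The domain $D$ fixes $(a,b)=(\theta_0,0)$ at the root. At each internal node $\nu$ with children $\nu_1,\nu_2$, it requires:

- **(D1)** $u_{00}=a_\nu-\theta$, $v_{00}=b_\nu$, and $u_{hj}\le v_{hj}$;
- **(D2)** $|z_{h+1,j}-z_{hj}|\le1$ and $|z_{hj}-z_{h0}|\le E$, for $z\in\{u,v\}$;
- **(D3)** $a_{\nu_i}=u_{(2i-1)\theta',0}$ and $b_{\nu_i}=v_{2i\theta',0}$, for $i=1,2$;
- **(D4)** $a_{\nu_1}\le b_{\nu_2}$ and $a_{\nu_2}\le b_{\nu_1}$.

This is a difference system, and $D$ is finite.

**Hidden data.** Independently at each internal node, choose a uniform child index $c_\nu\in\{1,2\}$ and independent *labels* $e_1,\dots,e_N$. A label is $0$ with probability $\eta$, and otherwise uniform on $\{\pm6,\pm12,\dots,\pm E\}$. Put $e_0=0$ and $Z_\nu=\{j\ge1:e_j=0\}$. Following the indices $c_\nu$ from the root gives the *hidden path*, which ends at the *hidden leaf*.

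Define $\varphi$ on $\{0,\dots,H\}$ by $\varphi(0)=0$, by

$$\bigl(\varphi((2i-1)\theta'),\ \varphi(2i\theta')\bigr)=\begin{cases}(\theta',0)&\text{if }i=c_\nu,\\(0,\theta')&\text{otherwise,}\end{cases}$$

and by linear interpolation. Its increments lie in $\{-1,0,1\}$.

**Objective.** For each $h$, let $M_h=\min_{0\le j\le N}(v_{hj}-e_j)$. Let $U_h$ be the maximum of

- the terms $u_{hj}-e_j$ for $0\le j\le N$, and
- the *cross terms* $u_{h'j}-\varphi(h')+\varphi(h)$ for $j\in Z_\nu$ and $h'\in\{h-1,h+1\}\cap[0,H]$.

Define

$$g_\nu=\sum_{h,j}(v_{hj}-u_{hj})+\sum_h(U_h-M_h)^+.$$

The hinge $(U_h-M_h)^+$ is the minimum of $(y-z)^+$ over integers $y\ge U_h$ and $z\le M_h$. These conditions are difference inequalities, so $g_\nu$ is L♮-convex by Proposition 1.

Let $G_\ell$ be the sum of $g_\nu$ over the nodes of depth $\ell$. On $D$, it takes non-negative integer values. Choose an integer $W$ larger than all these values, for all $\ell$ and all hidden data, and set

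$$g=\delta_D+\sum_{\ell=0}^{m-1}W^{m-\ell}G_\ell.$$

Minimizing $g$ means minimizing $(G_0,\dots,G_{m-1})$ lexicographically over $D$.

### A.2 Active Nodes and the Minimizer

Call a node $\nu$ *active* at a point if $a_\nu>b_\nu$ there.

**Lemma 2.** The active nodes at $q\in D$ form a path starting at the root. If an internal node is inactive at $q$, all its hinges vanish on $B(q)$.

*Proof.* By (D1) and (D2), every point of $D$ satisfies

$$u_{hj}-v_{h'j'}\le a_\nu-b_\nu-\theta+2H+2E\le a_\nu-b_\nu-6\theta'\tag{2}$$

for all $h,j,h',j'$. By (D3), the children of an inactive node are therefore inactive. By (D4), two siblings cannot both be active. This proves the first claim.

If $\nu$ is inactive at $q$, then $a_\nu-b_\nu\le4$ on $B(q)$. There, (2) gives $U_h-M_h\le4-6\theta'+2E<0$. ∎

Let $\mathcal Z$ be the event that every $Z_\nu$ is non-empty. Then $\Pr[\mathcal Z]\ge1-ke^{-\eta N}\ge19/20$.

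**Lemma 3.** One can assign a point $\hat p^x$ to each leaf $x$, independently of the hidden data, so that the following holds on $\mathcal Z$. The function $g$ has a unique minimizer $p^*$. The hidden leaf $x$ is active at $p^*$, and $\|p^*-\hat p^x\|\le r$.

*Proof.* First fix $(a_\nu,b_\nu)$, and minimize $g_\nu$ subject to (D1) and (D2). We need two cases.

*Case 1: $(a_\nu,b_\nu)=(\theta,0)$.* The choice $u_{hj}=v_{hj}=\varphi(h)+e_j$ is feasible and has value zero. Conversely, value zero forces $u=v$ and $u_{hj}-e_j=u_{h0}$ for all $h,j$. The cross terms of any $j\in Z_\nu$ then force $u_{h0}-\varphi(h)$ to be constant in $h$. This constant is $u_{00}=0$, so the minimizer is unique. By (D3), the chosen child receives $(a,b)=(\theta',0)$ and the other child receives $(0,\theta')$. Thus (D4) holds.

*Case 2: $a_\nu\le b_\nu$.* The hinges vanish by (2). The unique minimizer makes every $u_{hj}$ as large, and every $v_{hj}$ as small, as (D2) permits:

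$$u_{h0}=a_\nu-\theta+h,\quad v_{h0}=b_\nu-h,\quad u_{hj}=u_{h0}+E,\quad v_{hj}=v_{h0}-E\quad(j\ge1).$$

By the calculation in (2), this choice satisfies $u\le v$ and (D4), and both children have $a\le b$.

Applying these solutions from the root downwards defines a point $p^*\in D$. Case 1 applies on the hidden path, and Case 2 applies elsewhere.

Let $p$ be any minimizer of $g$. Suppose that it agrees with $p^*$ on all $u,v$ of depth less than $\ell$. Then it has the same values of $G_0,\dots,G_{\ell-1}$, and the same $(a,b)$ at depth $\ell$. Lexicographic minimality and the uniqueness in both cases force agreement at depth $\ell$. By induction, $p=p^*$.

Let $\hat p^x$ be the point constructed in the same way for the path to $x$, with all labels set to zero. It depends only on $x$. Labels do not affect the coordinates $u_{h0},v_{h0}$ that are passed to the children. Hence $\|p^*-\hat p^x\|_\infty\le E$, and $\|p^*-\hat p^x\|\le2E\le r$. ∎

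The predictions are these $2^m\le k$ points, repeated if necessary. The distribution in Theorem 4 is that of $g$ conditioned on $\mathcal Z$. This proves part 1.

### A.3 What Queries Reveal

By averaging, it suffices to consider a deterministic algorithm. We work without conditioning on $\mathcal Z$ until the last step. We compare the true oracle with an *ideal oracle* that discloses the hidden data gradually.

Initially, every internal node is *closed*, and its labels $e_1,\dots,e_N$ are hidden. Suppose that $q$ is the $t$-th query at which a closed node $\nu$ is active, and put $\varepsilon=6(\tau+1-t)$. All hidden labels of $\nu$ then satisfy $|e_j|\le\varepsilon$. The ideal oracle does the following at $\nu$.

1. For each $h$ in turn, it performs two *scans*. The first discloses hidden labels in decreasing order of $u_{hj}(q)$ until it finds the label $-\varepsilon$. The second discloses hidden labels in increasing order of $v_{hj}(q)$ until it finds $+\varepsilon$. Ties are broken by index, and a scan also stops if no hidden label remains.
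2. It discloses every remaining label equal to $\pm\varepsilon$.

The oracle then answers the query using a truncated $g_\nu$ at every closed node. The truncation deletes all cross terms from $U_h$, and all terms with hidden labels from $U_h$ and $M_h$. Finally, each node that has now been active $\tau$ times is *opened*. All its data, including $c_\nu$, are disclosed, and later answers use its true $g_\nu$.

Let $\mathcal F$ be the event that some scan discloses a zero label.

**Lemma 4.** We have $\Pr[\mathcal F]\le1/20$. Outside $\mathcal F$, the ideal and true answers coincide.

*Proof.* Ideal answers depend only on disclosed data. At the start of a scan, the hidden labels of $\nu$ are therefore independent, each with its original law conditioned on $|e_j|\le\varepsilon$. The scan meets a zero before its target with probability at most

$$\frac{\eta}{\eta+(1-\eta)/(2\tau)}\le2\tau\eta.$$

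There are fewer than $k$ internal nodes, and each has at most $2\tau(H+1)\le\tau\theta_0$ scans. Hence $\Pr[\mathcal F]\le2k\tau^2\theta_0\eta=1/20$.

Now assume that $\mathcal F$ does not occur, and consider a query $q$. At an inactive closed node, the hinges vanish on $B(q)$ by Lemma 2. Truncation can only decrease them, so it changes nothing.

At an active closed node, fix $h$ and an index $j$ that is still hidden after step 2. Then $|e_j|\le\varepsilon-6$. The first scan for $h$ found an index $j^-$ with $e_{j^-}=-\varepsilon$ and $u_{hj}(q)\le u_{hj^-}(q)$. On $B(q)$, we have $u_{hj}\le u_{hj^-}+4$, and so

$$u_{hj}-e_j\le u_{hj^-}+\varepsilon,$$

$$u_{h'j}-\varphi(h')+\varphi(h)\le u_{hj}+2\le u_{hj^-}+\varepsilon\qquad(h'=h\pm1).$$

The right-hand side is the retained term of $j^-$. Likewise, the second scan found an index $j^+$ with $v_{hj}-e_j\ge v_{hj^+}-e_{j^+}$ on $B(q)$. Every index in $Z_\nu$ is still hidden, so these inequalities cover all deleted terms. Truncation thus changes neither $U_h$ nor $M_h$ on $B(q)$. ∎

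### A.4 Completing the Proof

Run the algorithm against the ideal oracle for at most $Q\le\tau m/20$ queries. Conditioned on everything disclosed so far, the indices $c_\nu$ of closed nodes are independent and uniform.

Consider the next query. By Lemma 2, its active nodes form a path from the root. The $i$-th closed node on this path has $i-1$ closed proper ancestors. It therefore lies on the hidden path with conditional probability at most $2^{-(i-1)}$. So, in expectation, a query activates at most two closed nodes of the hidden path.

Let $\mathcal A$ be the event that all $m$ internal nodes of the hidden path are opened. This requires $\tau m$ such activations. Markov's inequality gives $\Pr[\mathcal A]\le2Q/(\tau m)\le1/10$.

The disclosed data determine whether $\mathcal A$ occurs. If it does not, each leaf is the hidden leaf with conditional probability at most $1/2$. A feasible output has at most one active leaf. Hence the output is feasible and activates the hidden leaf with probability at most

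$$\Pr[\mathcal A]+\tfrac12(1-\Pr[\mathcal A])\le\tfrac{11}{20}.$$

By Lemmas 3 and 4, against the true oracle we have

$$\Pr[\mathcal Z\text{ holds and the output minimizes }g]\le\tfrac{11}{20}+\tfrac1{20}.$$

Conditioned on $\mathcal Z$, the success probability is at most $12/19<2/3$. ∎

## B Proof of Theorem 5

The construction nests copies of the cyclic pattern in Condorcet's paradox. Every vector fails to increase along some edge of a cycle, whereas all but one of our points increase along any given edge.

**Domain and points.** Let $m=k-1$, $V=(\mathbb Z/k\mathbb Z)^m$, $L_t=(8k)^{m-t}$ and $\kappa_t=L_1+\dots+L_t$, with $\kappa_0=0$. We write $p(v)$ for the coordinate indexed by $v$, and $\mathbf e_t$ for the $t$-th unit vector of $V$. Define

$$D=\{p\in\mathbb Z^V: p(v+\mathbf e_t)-p(v)\le L_t\text{ for all }v,t\}.$$

For $x\in\mathbb Z/k\mathbb Z$, the $x$-th point is

$$p^x(v)=\sum_{t=1}^mL_t\cdot\bigl((v_t-x)\bmod k\bigr).$$

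It belongs to $D$, and $p^x(v+\mathbf e_t)-p^x(v)=L_t$ unless $x=v_t+1$. If $v$ and $v'$ agree in their first $s\ge1$ entries, every $p\in D$ satisfies

$$|p(v)-p(v')|\le(k-1)\sum_{t>s}L_t\le L_s/8.\tag{3}$$

**Adversary.** An infeasible output is wrong, so we may treat the output as one more query. Pad the sequence to exactly $m$ queries $q_1,\dots,q_m\in D$.

The adversary chooses $\alpha_t$ and $\beta_t=\alpha_t+1$ on receiving $q_t$. We write $\alpha_{<t}$ and $\alpha_{\le t}$ for prefixes, and similarly for $\beta$. Since increments around a cycle sum to zero, it can choose $\alpha_t$ so that

$$q_t(\alpha_{<t},\beta_t,\mathbf 0)\le q_t(\alpha_{<t},\alpha_t,\mathbf 0).$$

Applying the inequalities of $D$ to the first $t-1$ entries yields

$$q_t(\beta_{\le t},\mathbf 0)-q_t(\alpha_{\le t},\mathbf 0)\le\kappa_{t-1}.\tag{4}$$

With $w$ ranging over all suffixes of length $m-t$, set

$$f_t(p)=\sum_w\bigl(p(\beta_{<t},\alpha_t,w)-p(\alpha_{<t},\beta_t,w)-\kappa_{t-1}+L_t\bigr)^+.$$

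The adversary answers $q_t$ according to $\delta_D+f_1+\dots+f_t$. The final function is $g=\delta_D+f_1+\dots+f_m$. It is L♮-convex and invariant under adding the all-one vector, hence L-convex.

**The answers agree with $g$.** Let $s<t$ and $p\in B(q_s)$. By (3) and (4),

$$p(\beta_{<t},\alpha_t,w)-p(\alpha_{<t},\beta_t,w)\le\kappa_{s-1}+4+L_s/4.$$

We have $\kappa_{t-1}\ge\kappa_{s-1}+L_s$, $L_t\le L_s/8$ and $L_s\ge16$. So each hinge in $f_t(p)$ has argument at most $4-5L_s/8<0$. Thus $f_t$ vanishes on $B(q_s)$.

**One of the points is optimal.** Since $m<k$, there is an $x\notin\{\beta_1,\dots,\beta_m\}$. At $p^x$, the argument of every hinge is zero. Hence $g(p^x)=0=\min g$.

**No query is optimal.** We show by induction on $t$ that every minimizer $p$ satisfies

$$p(\beta_{\le t},w)-p(\alpha_{\le t},w)\ge\kappa_t\qquad\text{for all }w.\tag{5}$$

This is trivial for $t=0$. For $t\ge1$, apply the induction hypothesis, then $f_t(p)=0$, and then the hypothesis again:

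$$p(\beta_{<t},\beta_t,w)\ge p(\alpha_{<t},\beta_t,w)+\kappa_{t-1}\ge p(\beta_{<t},\alpha_t,w)+L_t\ge p(\alpha_{<t},\alpha_t,w)+\kappa_t.$$

By (4), each $q_t$ violates (5). In particular, the output is not a minimizer. ∎
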